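\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcJ}{\mathcal J}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ett}{\mathbf 1}

\begin{document}

\title{The Price of Limited Feedback in Optimal Switching Problems with Short Execution Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perninge's limited-feedback scheme controls ramping production units without recording how long each has been running. We determine what this costs when all delays are multiplied by a small factor $\eps$. We assume constant switching costs, a terminal reward that does not depend on the output, and a delay-free problem with a unique, non-degenerate optimal control. The optimal value then has a first-order expansion, whose coefficient comes from a deterministic scheduling problem. On time grids of mesh $o(\eps)$, the scheme has the same first-order expansion as the control that ignores the delays altogether. If some optimal schedule is staggered, and further smoothness and non-degeneracy conditions hold, then the best controller with $M$ memory states has a first-order loss of exact order $\eps/M^2$. In that case no limited-feedback rule is optimal to first order. We verify all the hypotheses for a family of tracking problems with any number $n\geq2$ of units.
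\end{abstract}

\section{Introduction}

An operator runs $n$ production units during a period $[0,T]$ while observing a diffusion $X$. Each unit is off or on, so the operating mode $\xi_t$ takes values in $\mcJ:=\{0,1\}^n$. Initially all units are off. Starting Unit $i$ costs $c_i^0$ and stopping it costs $c_i^1$. A stop takes effect at once, whereas a start is followed by a ramp. The ramp is a Lipschitz function $R_i:[0,\infty)\to[0,\bar p_i]$ with $R_i(0)=0$ and $R_i=\bar p_i$ on $[\delta_i,\infty)$.

We multiply all delays by a factor $\eps\in(0,1]$. The output of a unit that is on, and was last started at time $\tau$, is thus $p_i^\eps(t):=R_i((t-\tau)/\eps)$. The output of a unit that is off is zero. A control $u$ earns
\begin{equation}\label{eq:J}
J^\eps(u):=\E\bigg[\int_0^T\psi_{\xi_t}(t,X_t,p^\eps(t))\,dt+h_{\xi_T}(X_T)-(\text{switching costs of }u)\bigg],
\end{equation}
and $V^\eps:=\sup_uJ^\eps(u)$. The index $\eps=0$ refers to the delay-free problem, where a unit that is on produces $\bar p_i$.

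The delay-free problem was applied to power plants by Carmona and Ludkovski~\cite{CL} and solved with Snell envelopes by Djehiche, Hamad\`ene and Popier~\cite{DHP}. Impulse control with a uniform lag has been studied by Bar-Ilan and Sulem~\cite{BS}, Bayraktar and Egami~\cite{BE} and Bruder and Pham~\cite{BP}, among others.

The model with individual ramps is that of Perninge~\cite{P}, who later also treated random lags~\cite{P2}. He solved it by adding one clock per unit to the state. As this is impractical for more than a few units, he proposed a \emph{limited-feedback} scheme. Its decisions depend only on $(t,X_t,\xi_t)$, and every start is charged with its expected effect on future revenue. The evidence in~\cite{P} for the accuracy of the scheme is numerical. We know of no error estimate for it, nor of a lower bound on what must be lost when the clocks are discarded.

In this paper we answer both questions for short delays. We take the switching costs constant and, as in \eqref{eq:J}, the terminal reward independent of the output; both are restrictions of the model in~\cite{P}. Suppose that the delay-free problem has a unique optimal control $u^*$, whose simultaneous switches are non-degenerate (Assumption~A). When $u^*$ switches several units at once, it may pay to stagger them in the presence of ramps. We show that the best staggering solves a deterministic problem in at most $n$ variables, and that
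\begin{equation*}
V^\eps=V^0+\eps H+o(\eps),\qquad \hat V^\eps=V^0+\eps H^0+o(\eps)=J^\eps(u^*)+o(\eps)
\end{equation*}
(Theorems~\ref{thm:value} and~\ref{thm:scheme}). Here $\hat V^\eps$ is the reward of the scheme on a grid of mesh $o(\eps)$. The constants $H$ and $H^0$ are the expected total values, along $u^*$, of the best schedules and of the simultaneous ones. So the scheme loses $\eps(H-H^0)+o(\eps)$, and to first order it gains nothing over ignoring the delays. Following $u^*$ and executing the best schedules recovers this loss, without dynamic programming in the clocks.

Executing a schedule does require memory. For revenues that are smooth in the output, we show that $M$ memory states reduce the first-order loss to at most $C\eps/M^2$. The exponent does not depend on $n$, because one clock suffices. Conversely, suppose that $X$ is elliptic near one smooth, non-degenerate piece of a switching boundary that $u^*$ uses, and that the best schedule there has a strictly optimal positive duration (Assumption~B). Then every $M$-state controller loses at least $c\eps/M^2$ to first order (Theorem~\ref{thm:memory}). The case $M=1$ contains all limited-feedback rules on time grids. In Section~\ref{sec:example} we verify both assumptions for the quadratic tracking revenue of~\cite{P}, with time-homogeneous demand, small switching costs and a terminal reward that makes the problem stationary. We do not treat the case where Assumption~A fails, beyond an $O(\eps)$ bound.

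The regret identity that we use is the martingale duality of Davis and Karatzas~\cite{DK} and Rogers~\cite{Ro}; see Ye and Wong~\cite{YW} for switching problems. We combine it, path by path, with an envelope argument of Danskin's type. Bounding a finite-state controller by counting its possible continuations is also a familiar idea, used for finite partially observed decision processes by Kutay, Eryilmaz and Shroff~\cite{KES}.

\section{Preliminaries}

Let $W$ be an $m$-dimensional Brownian motion with augmented filtration $(\mcF_t)$, and let
\begin{equation*}
dX_t=a(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0\in\R^m,
\end{equation*}
where $a$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$. We use the following notation.
\begin{itemize}
\item A \emph{plan} assigns to each unit a finite non-decreasing list of switching times in $[0,T]$. The total number of these times is $N(u)$. A \emph{control} is a random plan whose times are stopping times.
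\item $I(b,\beta)$ is the set of units in which the modes $b$ and $\beta$ differ, and $c_{b\beta}:=\sum_{i\in I(b,\beta)}c_i^{b_i}$. We let $[b,b']$ be the set of modes that agree with $b$ outside $I(b,b')$. Its members other than $b$ and $b'$ are called \emph{intermediate}.
\item $z=(t,x)$, $Z_t:=(t,X_t)$ and $\Psi_b(z):=\psi_b(z,(b_i\bar p_i)_i)$.
\item $\bar\delta:=\max_i\delta_i$, $c_*:=\min_i(c_i^0\wedge c_i^1)$ and $G:=1+\sup_t|X_t|^\gamma$, with $\gamma$ as below.
\item $C$ is a constant that may change from line to line. It never depends on $\eps$, on a time grid or on the size of the memory.
\end{itemize}
The following assumptions are in force throughout.
\begin{itemize}
\item The switching costs are positive constants, and $h_b\geq h_\beta-c_{b\beta}$ for all $b,\beta$.
\item $\psi_b$ and $h_b$ are locally Lipschitz and bounded in absolute value by $C(1+|x|^\gamma)$, for some $\gamma\geq1$.
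\end{itemize}

Let $v_b(z)$ be the value of the delay-free problem started from $z$ in mode $b$. Define the \emph{slacks} and the continuation regions by
\begin{equation*}
S_{b\beta}:=v_b-v_\beta+c_{b\beta}\geq0,\qquad \mcC_b:=\{z:S_{b\beta}(z)>0\text{ for all }\beta\neq b\}.
\end{equation*}
We use the following known facts; see~\cite{DHP} and, for terminal rewards, \cite[Section~3]{P} with revenues that do not depend on the output. The $v_b$ are continuous, $|v_b|\leq C(1+|x|^\gamma)$, $v_b(T,\cdot)=h_b$, and
\begin{equation}\label{eq:DM}
dv_b(Z_t)=-\Psi_b(Z_t)\,dt-dK^b_t+d\mcM^b_t .
\end{equation}
This is the Doob--Meyer decomposition of a Snell envelope: $\mcM^b$ is a continuous martingale, and $K^b$ is continuous, non-decreasing and constant while $Z\in\mcC_b$. Both start from zero. By the usual estimates for this decomposition, the $L^q$ norms of $K^b_T$ and $\sup_t|\mcM^b_t|$ are at most $C_q\|G\|_q$ for $1<q<\infty$.

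Since the costs are additive over the units,
\begin{equation}\label{eq:tri}
S_{b\beta}+S_{\beta\beta'}\geq S_{b\beta'},\quad\text{with equality if and only if }\beta\in[b,\beta'].
\end{equation}
Among the modes $\beta$ with $S_{b\beta}(z)=0$, take one that is farthest from $b$ in Hamming distance. By \eqref{eq:tri} it satisfies $z\in\mcC_\beta$. We call it the \emph{target} of $b$ at $z$, breaking ties by a fixed order.

\begin{lem}\label{lem:K}
Almost surely, $dK^b=(\Psi_\beta-\Psi_b)(Z_t)\,dt+dK^\beta$ on every time interval on which $S_{b\beta}(Z_t)=0$. Moreover, each $K^b$ is Lipschitz with constant $CG$.
\end{lem}

\begin{proof}
The continuous semimartingale $S_t:=S_{b\beta}(Z_t)\geq0$ has finite variation part $dA=(\Psi_\beta-\Psi_b)dt-dK^b+dK^\beta$. By Tanaka's formula, $\int\ett_{[S=0]}dS$ is half the local time at zero. Its martingale part therefore vanishes, and $\ett_{[S=0]}dA=\ett_{[S=0]}dS\geq0$. This gives the first claim. It also gives $dK^b\leq(\Psi_\beta-\Psi_b)dt$ on the set of times where $\beta$ is the target of $b$ at $Z_t$. These sets cover $[0,T]$.
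\end{proof}

An \emph{$M$-state controller} consists of a grid $\Pi=\{t_l=l\Delta: 0\leq l\leq T/\Delta\}$, with $T/\Delta$ an integer, and Borel maps $\pi_l$. These update the mode and a memory $\mu_l\in\{1,\ldots,M\}$ by
\begin{equation*}
(\xi_{t_l},\mu_l)=\pi_l(X_{t_l},\xi_{t_l-},\mu_{l-1}),\qquad\mu_{-1}=1 .
\end{equation*}
Let $V^\eps_M$ be the supremum of $J^\eps$ over these controllers. The grid may be arbitrarily fine, and calendar time is available free of charge. We can now state our question.

\medskip
\noindent\textbf{Problem 1.} Determine, to first order in $\eps$, the loss of the limited-feedback scheme and the size of the unavoidable loss $V^\eps-V^\eps_M$.

\section{Expansion of the optimal value}

\subsection{Regret}

Fix a path of $W$ and a plan $u$. List the single-unit switches of $u$ chronologically, at times $\theta_1\leq\dots\leq\theta_N$ and through modes $b_0,\ldots,b_N$. With $\theta_0=0$ and $\theta_{N+1}=T$, the \emph{regret} of $u$ is
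\begin{equation}\label{eq:regret}
\mcR(u):=\sum_{k=1}^NS_{b_{k-1}b_k}(Z_{\theta_k})+\sum_{k=0}^N\big(K^{b_k}_{\theta_{k+1}}-K^{b_k}_{\theta_k}\big)\geq0 .
\end{equation}
It does not depend on how simultaneous switches are ordered, so it is continuous in the switching times. Let
\begin{equation*}
D^\eps(u):=\int_0^T\{\psi_{\xi_t}(Z_t,p^\eps(t))-\Psi_{\xi_t}(Z_t)\}\,dt .
\end{equation*}
Summing \eqref{eq:DM} between switches gives, for every control $u$,
\begin{equation}\label{eq:dual}
J^0(u)=V^0-\E\,\mcR(u),\qquad J^\eps(u)=V^0+\E[D^\eps(u)-\mcR(u)].
\end{equation}
These definitions, and the next lemma, apply equally to other initial data $(t,x,b)$.

\begin{lem}\label{lem:count}
There is a random variable $L\geq1$, each moment of which is bounded by a polynomial in $|x_0|$, such that every plan satisfies
$N(u)\leq L+C\sum_kS_{b_{k-1}b_k}(Z_{\theta_k})$.
\end{lem}

\begin{proof}
Cut $[0,T]$ each time one of the processes $v_b(Z_t)$ has moved by $c_*/4$ since the previous cut. Let $L_0$ be the number of pieces. Then $(c_*/4)^2(L_0-1)$ is at most the sum of the squared increments of these processes over the pieces. By \eqref{eq:DM} and Burkholder's inequality, $L_0$ has the stated moments.

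On a piece with left endpoint $\theta$, each slack in \eqref{eq:regret} is at least $c_*/2+v_{b_{k-1}}(Z_\theta)-v_{b_k}(Z_\theta)$. If the piece contains $N'$ switches, their slacks thus add up to at least $N'c_*/2-\max c_{b\beta}$. Sum over the pieces.
\end{proof}

Since $|D^\eps(u)|\leq CG\min(\eps N(u),1)$, the functional $P^\eps=D^\eps$ satisfies
\begin{equation}\label{eq:small}
|P^\eps(u)|\leq CN(u)\min(\eps G,\sqrt\eps)+C\eps^2G^5 .
\end{equation}
To see this, distinguish whether $G\leq\eps^{-1/2}$ or not. By Lemma~\ref{lem:count}, any functional that satisfies \eqref{eq:small} obeys, for $\eps$ below a deterministic threshold,
\begin{equation}\label{eq:dom}
P^\eps(u)-\mcR(u)\leq\eps\,\Xi-\tfrac12\mcR(u),\qquad\text{where }\Xi:=C(LG+G^5)\text{ is integrable.}
\end{equation}

We define the control $u^*$ from $\tau_0=0$ and $\beta_0=0$ as follows. The time $\tau_j$ is the first in $[\tau_{j-1},T]$ at which $Z\notin\mcC_{\beta_{j-1}}$, or $\infty$ if there is none. At $\tau_j$ the control moves to the target $\beta_j$ of $\beta_{j-1}$ at $z_j:=Z_{\tau_j}$. By Lemma~\ref{lem:count} it makes $N^*\leq L$ interventions. Its regret is zero, so it is optimal for the delay-free problem.

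\medskip
\noindent\textbf{Assumption A.}
\begin{itemize}
\item[(A1)] Every optimal control of the delay-free problem coincides almost surely with $u^*$.
\item[(A2)] Almost surely, for each $j\leq N^*$ and each intermediate $\beta\in[\beta_{j-1},\beta_j]$, the slack $S_{\beta\beta_j}$ vanishes in a neighbourhood of $z_j$, and $\Psi_\beta(z_j)<\Psi_{\beta_j}(z_j)$.
\end{itemize}
By \eqref{eq:tri}, $S_{\beta\beta_j}(z_j)=0$ always holds: a half-completed intervention should be completed at once. Condition (A2) is the strict form of this fact. It is void if $u^*$ switches one unit at a time.

\begin{lem}\label{lem:unique}
Under (A1), almost surely $\tau_{N^*}<T$, and $u^*$ is the only plan with zero regret. Moreover, each triple $(b,b',z)=(\beta_{j-1},\beta_j,z_j)$ satisfies
\begin{equation}\label{eq:mono}
\text{for }\beta\in[b,b']:\qquad S_{\beta\beta'}(z)=0\iff\beta'\in[\beta,b'] .
\end{equation}
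\end{lem}

\begin{proof}
An intervention at $T$ could be omitted without loss, so by (A1) there is none. Fix $j$ and a mode $\beta$, and let $\theta:=\inf\{t>\tau_j:K^\beta_t>K^\beta_{\tau_j}\}\wedge T$. The event
\begin{equation}\label{eq:null}
\{j\leq N^*,\ \beta\neq\beta_j,\ S_{\beta_{j-1}\beta}(z_j)=0,\ \theta>\tau_j\}
\end{equation}
belongs to $\mcF_{\tau_j}$. On it we may use mode $\beta$ on $[\tau_j,\theta)$ and then restart the rule that defines $u^*$. This gives another control with zero regret, so the event is null.

Take a path outside these null sets and a plan with zero regret. Suppose that the plan agrees with $u^*$ through intervention $j-1$. It cannot switch while $Z\in\mcC_{\beta_{j-1}}$. By \eqref{eq:tri}, at time $\tau_j$ it switches no unit twice and ends in a mode $\beta$ with $S_{\beta_{j-1}\beta}(z_j)=0$. It keeps this mode for a positive time, during which $K^\beta$ is constant. Since \eqref{eq:null} does not occur, $\beta=\beta_j$. By induction the plan is $u^*$.

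The implication from right to left in \eqref{eq:mono} follows from \eqref{eq:tri}. Conversely, let $S_{\beta\beta'}(z)=0$ and let $\beta''$ be the target of $\beta'$ at $z$. As $S_{b\beta}(z)=0$, \eqref{eq:tri} gives $\beta\in[b,\beta']$, $\beta'\in[b,\beta'']$ and $S_{b\beta''}(z)=0$. The process $K^{\beta''}$ is constant near $\tau_j$, so $\beta''=b'$. Hence $\beta'\in[\beta,b']$.
\end{proof}

\subsection{The scheduling problem}

A \emph{schedule} from $b$ to $b'\neq b$ is a vector $s\in[0,\infty)^{I(b,b')}$ with $\min_is_i=0$. Its duration is $|s|:=\max_is_i$. Start in mode $b$ with all running units at capacity, and switch Unit $i$ at time $s_i$. Let $\xi^s(r)$ and $p^s(r)$ be the mode and the output at time $r$, with the unscaled ramps $R_i$. Put
\begin{gather*}
F_{bb'}(z,s):=\int_0^\infty\{\psi_{\xi^s(r)}(z,p^s(r))-\Psi_{b'}(z)\}\,dr,\\
\kappa_{bb'}(z):=\max_{|s|\leq n\bar\delta}F_{bb'}(z,s),\qquad\kappa^0_{bb'}(z):=F_{bb'}(z,0),
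\end{gather*}
and $\kappa^0_{b'b'}:=0$. The integrand vanishes for $r\geq|s|+\bar\delta$, and all three functions are continuous.

If $\Psi_\beta(z)<\Psi_{b'}(z)$ for all intermediate $\beta$, then $\kappa_{bb'}(z)$ is the maximum over \emph{all} schedules. Indeed, a gap longer than $\bar\delta$ between consecutive switches can be shortened to $\bar\delta$, and this removes an interval on which the integrand is negative.

We write $F_j(s)$, $\kappa_j$ and $\kappa_j^0$ for these quantities at $(\beta_{j-1},\beta_j,z_j)$, and define
\begin{equation*}
H:=\E\sum_{j=1}^{N^*}\kappa_j,\qquad H^0:=\E\sum_{j=1}^{N^*}\kappa^0_j .
\end{equation*}
Both sums are bounded in absolute value by $CLG$.

\begin{lem}\label{lem:local}
Under Assumption A, the following holds for almost every path. Let $\eps\to0$ along a sequence, and let $u^\eps$ be plans with $\mcR(u^\eps)=O(\eps)$. For small $\eps$, the plan $u^\eps$ consists of $N^*$ clusters. Cluster $j$ switches each $i\in I(\beta_{j-1},\beta_j)$ once, at time $\alpha_j+\eps s^j_i$. Here $\alpha_j\to\tau_j$, the schedules $s^j$ stay bounded, and
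\begin{equation}\label{eq:local}
D^\eps(u^\eps)-\mcR(u^\eps)=\sum_{j}\{\eps F_j(s^j)-r_j\}+o(\eps),
\end{equation}
where $r_j:=S_{\beta_{j-1}\beta_j}(Z_{\alpha_j})+K^{\beta_{j-1}}_{\alpha_j}-K^{\beta_{j-1}}_{\alpha_j\wedge\tau_j}\geq0$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:count}, $N(u^\eps)$ is bounded. Every subsequence thus has a further subsequence along which the lists have fixed lengths and converge. The limit has zero regret, so it is $u^*$. This gives the clusters, with first and last times $\alpha_j,\alpha_j'\to\tau_j$.

Write $b=\beta_{j-1}$ and $b'=\beta_j$. The process $K^b$ is constant on $[\tau_{j-1},\tau_j]$ and, if $j\geq2$, near $\tau_{j-1}$. The stay in $b$ therefore contributes $K^b_{\alpha_j}-K^b_{\alpha_j\wedge\tau_j}$ to the regret. The stay in the final mode contributes nothing. By (A2) and \eqref{eq:tri}, the first switch of the cluster has slack $S_{bb'}(Z_{\alpha_j})$ and the others have slack zero. By Lemma~\ref{lem:K}, $dK^\beta=(\Psi_{b'}-\Psi_\beta)dt$ near $\tau_j$ for intermediate $\beta$. Hence
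\begin{equation*}
\mcR(u^\eps)=\sum_j\Big\{r_j+\int_{\alpha_j}^{\alpha_j'}(\Psi_{\beta_j}-\Psi_{\xi_t})(Z_t)\,dt\Big\}.
\end{equation*}
By (A2) the integrands are bounded below by a positive number, so $\alpha_j'-\alpha_j=O(\eps)$. The contribution of cluster $j$ to $D^\eps-\mcR$ is
\begin{equation*}
-r_j+\int_{\alpha_j}^{\alpha_j'+\eps\bar\delta}\{\psi_{\xi_t}(Z_t,p^\eps(t))-\Psi_{\beta_j}(Z_t)\}\,dt .
\end{equation*}
The substitution $t=\alpha_j+\eps r$ gives \eqref{eq:local}.
\end{proof}

Choose measurably a maximizer $s^j$ of $F_j$ with $|s^j|\leq n\bar\delta$. The \emph{scheduled control} $u^{*,\eps}$ makes the same switches as $u^*$, but postpones the switch of Unit $i$ from $\tau_j$ to $(\tau_j+\eps s^j_i)\wedge\tau_{j+1}\wedge T$.

\begin{thm}\label{thm:value}
Under Assumption A, as $\eps\to0$,
\begin{equation*}
V^\eps=V^0+\eps H+o(\eps),\qquad J^\eps(u^{*,\eps})=V^\eps-o(\eps),\qquad J^\eps(u^*)=V^0+\eps H^0+o(\eps).
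\end{equation*}
\end{thm}

\begin{proof}
The controls $u^{*,\eps}$ and $u^*$ have the same costs and the same final mode. The reward of $u^{*,\eps}$ differs from the delay-free reward of $u^*$ by at most $C\eps LG$, and almost surely by $\eps\sum_j\kappa_j+o(\eps)$. Dominated convergence gives $J^\eps(u^{*,\eps})=V^0+\eps H+o(\eps)$. The same argument with $s^j=0$ gives the expansion of $J^\eps(u^*)$.

For the upper bound, define the \emph{deficit} of a plan by
\begin{equation*}
\Lambda^\eps(u):=\sum_j\kappa_j-\eps^{-1}\{D^\eps(u)-\mcR(u)\}.
\end{equation*}
Let $\chi^\eps:=\sup_u(-\Lambda^\eps(u))^+$, the supremum being over all plans. It is measurable, by continuity in the switching times, and it is dominated by an integrable variable, by \eqref{eq:dom}. If $\Lambda^\eps(u^\eps)$ is bounded above along a sequence, then \eqref{eq:dom} gives $\mcR(u^\eps)=O(\eps)$. Lemma~\ref{lem:local} then yields
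\begin{equation}\label{eq:deficit}
\Lambda^\eps(u^\eps)=\sum_j\{\kappa_j-F_j(s^j)\}+\sum_jr_j/\eps+o(1),
\end{equation}
where every summand is non-negative. Thus $\chi^\eps\to0$ almost surely and in mean. By \eqref{eq:dual}, every control satisfies
\begin{equation}\label{eq:loss}
J^\eps(u)=V^0+\eps H-\eps\,\E\Lambda^\eps(u)\leq V^0+\eps H+\eps\,\E\chi^\eps ,
\end{equation}
which completes the proof.
\end{proof}

\section{Limited feedback}

Fix a grid $\Pi$ of mesh $\Delta\leq\eps$. The scheme constructs rules $\pi_l(x,b)\in\mcJ$ backwards in time, with no intervention at $T$ and $\hat v_b(T,\cdot):=h_b$. Let $Q_{b\beta}(t_l,x)$ be the expected reward on $[t_l,T]$ in the following situation: $X_{t_l}=x$, the mode is $b$ with all running units at capacity, the operator moves to $\beta$, and she then follows $\pi_{l+1},\pi_{l+2},\ldots$ Put $\hat v_b:=\max_\beta Q_{b\beta}$, and let $\pi_l$ be any Borel maximizer. The result is a one-state controller with reward $\hat V^\eps:=\hat v_0(0,x_0)$.

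The \emph{delay revenue} of~\cite{P} is $\Gamma_{b\beta}:=Q_{b\beta}-Q_{\beta\beta}+c_{b\beta}$. The two rewards in this difference come from the same mode process. Only the outputs differ, and only during a time $\eps\bar\delta$. Hence $|\Gamma_{b\beta}|\leq C\eps(1+|x|^\gamma)$, and
\begin{equation}\label{eq:rec}
\hat v_b(z)=\max_\beta\Big\{\Gamma_{b\beta}(z)-c_{b\beta}+\E^{z}\Big[\int_{t_l}^{t_{l+1}}\Psi_\beta(Z_t)\,dt+\hat v_\beta(Z_{t_{l+1}})\Big]\Big\},\qquad z=(t_l,x).
\end{equation}
This is the recursion of \cite[Section~4.2]{P}, with exact time integrals in place of Riemann sums.

Let $\tilde\Gamma:=\Gamma$ at grid points with $t<T$ and $1+|x|^\gamma\leq\eps^{-1/2}$, and $\tilde\Gamma:=0$ otherwise. A \emph{grid plan} switches only at grid times, and each unit at most once at a time. For such a plan put
\begin{equation*}
P^\eps(u):=\sum_l\tilde\Gamma_{\xi_{t_l-}\,\xi_{t_l}}(Z_{t_l}).
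\end{equation*}
This functional satisfies \eqref{eq:small}.

\begin{lem}\label{lem:apriori}
There is $q\geq1$ such that, for small $\eps$, $|\hat v_b-v_b|\leq C\eps(1+|x|^q)$ at all grid points. Moreover,
\begin{equation}\label{eq:rep}
\hat V^\eps=V^0+\max_{u\text{ grid control}}\E[P^\eps(u)-\mcR(u)]+O(\eps^2).
\end{equation}
\end{lem}

\begin{proof}
For general initial data let $\tilde v_b:=v_b+\max_u\E[P^\eps(u)-\mcR(u)]$. By \eqref{eq:dual} this is the value of the delay-free grid problem with costs $c-\tilde\Gamma$. It therefore solves \eqref{eq:rec} with $\tilde\Gamma$ in place of $\Gamma$, and equals $h_b$ at $T$.

By \eqref{eq:dom}, $\tilde v_b\leq v_b+\eps\E\Xi$. Let $u_\Pi$ be the grid control that has the same mode as $u^*$ at every grid time. Its costs are no larger than those of $u^*$, and its mode differs from that of $u^*$ for a time of at most $L\Delta$. Thus
\begin{equation}\label{eq:uPi}
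\E\,\mcR(u_\Pi)\leq C\Delta\,\E[LG],\qquad|P^\eps(u_\Pi)|\leq C\eps LG .
\end{equation}
It follows that $|\tilde v_b-v_b|\leq C\eps(1+|x|^q)$ for some $q$.

Also $|\hat v_b|\leq C(1+|x|^\gamma)$, since $\hat v_b$ is the reward of a control and, by \eqref{eq:rec}, at least the reward of never switching. The functions $\hat v$ and $\tilde v$ obey the same recursion until the first grid time $\theta$ with $1+|X_\theta|^\gamma>\eps^{-1/2}$. Hence
\begin{equation*}
\max_b|\hat v_b-\tilde v_b|(z)\leq\E^z\big[\max_b|\hat v_b-\tilde v_b|(Z_\theta);\,\theta<T\big]\leq C\,\E^z[G^q;\,G>\eps^{-1/2}]\leq C\eps^2\,\E^zG^{q+4}.
\end{equation*}
Both claims follow after increasing $q$.
\end{proof}

The delay revenue depends on the future decisions of the scheme itself. The next lemma identifies it by showing that the scheme does not wait in an intermediate mode.

\begin{lem}\label{lem:gamma}
Let $z\in[0,T)\times\R^m$ and $b\neq b'$ satisfy \eqref{eq:mono}. Suppose that $S_{\beta b'}=0$ near $z$ and $\Psi_\beta(z)<\Psi_{b'}(z)$ for every intermediate $\beta$. Then $z$ has a neighbourhood $U$ such that, as $\eps\to0$ and $\Delta/\eps\to0$,
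\begin{equation}\label{eq:gamma}
\Gamma_{\beta\beta'}=\eps(\kappa^0_{\beta b'}-\kappa^0_{\beta'b'})+o(\eps)\qquad\text{for }\beta\in[b,b'],\ \beta'\in[\beta,b'],
\end{equation}
locally uniformly over the grid points in $U$.
\end{lem}

\begin{proof}
Choose $\eta>0$ and an open $U\ni z$, relatively compact in $[0,T)\times\R^m$, on which the following hold. First, $S_{\beta\beta'}\geq\eta$ for $\beta\in[b,b']$ and $\beta'\notin[\beta,b']$. Second, $S_{\beta b'}=0$ and $\Psi_{b'}-\Psi_\beta\geq\eta$ for intermediate $\beta$.

If the scheme moves from $\beta$ to $\beta'$ at a point of $U$, then $\hat v_\beta\leq\hat v_{\beta'}-c_{\beta\beta'}+C\eps$ there. By Lemma~\ref{lem:apriori} this forces $S_{\beta\beta'}\leq C\eps$. So, in $U$ and for small $\eps$, the scheme moves from $\beta\in[b,b']$ only into $[\beta,b']$. In particular it stays in $b'$.

Put $w_\beta:=\hat v_\beta-\hat v_{b'}+c_{\beta b'}$. Subtracting the recursions \eqref{eq:rec} for $\beta$ and $b'$ gives, in $U$,
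\begin{equation}\label{eq:w}
w_\beta=\max_{\beta'\in[\beta,b']}q_{\beta\beta'},\qquad q_{\beta\beta'}:=\Gamma_{\beta\beta'}+\E\Big[\int_{t_l}^{t_{l+1}}(\Psi_{\beta'}-\Psi_{b'})(Z_t)\,dt+w_{\beta'}(Z_{t_{l+1}})\Big].
\end{equation}
We prove the following two statements for $\beta\in[b,b']\setminus\{b\}$, locally uniformly in $U$:
\begin{itemize}
\item[(a)] $w_\beta=\eps\kappa^0_{\beta b'}+o(\eps)$;
\item[(b)] the time that the scheme needs to get from $\beta$ to $b'$, divided by $\eps$, tends to zero in probability.
\end{itemize}

First note that (b) for $\beta'$ implies \eqref{eq:gamma} for the pair $(\beta,\beta')$. Indeed, with probability tending to one, $Z$ stays in $U$ for a time $\eps\bar\delta$, and the units in $I(\beta',b')$ are each switched once, within a time $o(\eps)$. After rescaling time by $\eps$, the two outputs compared in $\Gamma_{\beta\beta'}$ thus converge to those of the simultaneous schedules from $\beta$ to $b'$ and from $\beta'$ to $b'$. The moments of $G$ give uniform integrability. As $\Gamma_{bb}=0$, it remains to prove (a) and (b).

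We use induction on the distance from $\beta$ to $b'$, the case $\beta=b'$ being trivial. Let $\beta$ be intermediate. From a point of $U$, the probability that $Z$ travels a fixed distance within one grid step is $O(\Delta^k)$ for every $k$. Such events contribute $o(\eps)$ below, even when summed over all steps. The induction hypothesis and $\Delta=o(\eps)$ therefore give
\begin{equation}\label{eq:q}
q_{\beta\beta'}=\eps\kappa^0_{\beta b'}+o(\eps)\qquad\text{for all }\beta'\in[\beta,b']\setminus\{\beta\},
\end{equation}
locally uniformly in $U$.

Start the scheme in mode $\beta$ at grid points $z^\eps=(t^\eps,x^\eps)\to z'\in U$. Let $\theta$ be the first grid time at which it leaves $\beta$, or at which $Z$ is outside a fixed ball around $z'$ whose closure lies in $U$. Iterating \eqref{eq:w} up to $\theta$ gives
\begin{equation}\label{eq:wait}
w_\beta(z^\eps)+\eta\,\E[\theta-t^\eps]\leq\E\,w_\beta(Z_\theta)+o(\eps).
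\end{equation}
By Lemma~\ref{lem:apriori}, $|w_\beta|\leq C\eps$ in $U$. Hence $\E[\theta-t^\eps]=O(\eps)$, and $Z_\theta\to z'$ in probability. With probability tending to one, $\theta$ is then a time at which the scheme leaves $\beta$. By \eqref{eq:q} and bounded convergence, the right side of \eqref{eq:wait} is $\eps\kappa^0_{\beta b'}(z')+o(\eps)$. On the other hand, $w_\beta(z^\eps)\geq q_{\beta b'}(z^\eps)=\eps\kappa^0_{\beta b'}(z')+o(\eps)$. Now \eqref{eq:wait} gives both (a) and $\E[\theta-t^\eps]=o(\eps)$. The latter, with the induction hypothesis, gives (b).
\end{proof}

\begin{thm}\label{thm:scheme}
For small $\eps$ and $\Delta\leq\eps$ we have $0\leq V^\eps-\hat V^\eps\leq C\eps$. If Assumption A holds and $\Delta/\eps\to0$, then $\hat V^\eps=V^0+\eps H^0+o(\eps)$. Consequently $\hat V^\eps=J^\eps(u^*)+o(\eps)$, and
\begin{equation*}
\lim_{\eps\to0}\frac{V^\eps-\hat V^\eps}{\eps}=\E\sum_{j=1}^{N^*}\Big\{\max_sF_j(s)-F_j(0)\Big\}.
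\end{equation*}
\end{thm}

\begin{proof}
The first claim follows from \eqref{eq:dual}, \eqref{eq:dom} and Lemma~\ref{lem:apriori}.

Under Assumption A, Lemma~\ref{lem:gamma} applies almost surely at every $z_j$. Hence $P^\eps(u_\Pi)/\eps\to\sum_j\kappa_j^0$. By \eqref{eq:rep} and \eqref{eq:uPi}, $\hat V^\eps\geq V^0+\eps H^0-o(\eps)$.

For the converse, fix a path and let $u^\eps$ maximize $P^\eps-\mcR$ over the finitely many grid plans. Consider a subsequence along which the maximum, divided by $\eps$, is bounded below. By \eqref{eq:dom} and Lemma~\ref{lem:local}, $u^\eps$ consists of clusters. By \eqref{eq:gamma}, the delay revenues in cluster $j$ telescope to $\eps\kappa^0_j+o(\eps)$. Since $\mcR\geq0$,
\begin{equation*}
\limsup_{\eps\to0}\eps^{-1}\max_u\{P^\eps(u)-\mcR(u)\}\leq\sum_j\kappa_j^0\qquad\text{almost surely.}
\end{equation*}
The quotient is at most $\Xi$. Fatou's lemma and \eqref{eq:rep} give $\hat V^\eps\leq V^0+\eps H^0+o(\eps)$. The remaining claims follow from Theorem~\ref{thm:value}.
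\end{proof}

\section{Feedback with finite memory}

A better rule than the scheme could try to time a schedule by means of calendar time or the displacement of $X$. To rule this out we need a condition near a single switching point.

\medskip
\noindent\textbf{Assumption B.} There are modes $b\neq b'$ and an open set $O\subset(0,T)\times\R^m$ such that, with positive probability, $u^*$ moves from $b$ to $b'$ at a point of $O$. There are also a constant $c_0>0$ and functions $\varphi\in C^2(O)$ and $\ell\in C(O)$, with $\ell>0$, such that the following hold in $O$.
\begin{itemize}
\item[(B1)] $\sigma$ is invertible, $\nabla_x\varphi\neq0$ and $\Psi_{b'}-\Psi_b\geq c_0$. Moreover, $S_{bb'}=0$ where $\varphi\leq0$, and $S_{bb'}\geq c_0\varphi^2$ where $\varphi>0$.
\item[(B2)] $\kappa_{bb'}(z)-F_{bb'}(z,s)\geq c_0\min\{1,(|s|-\ell(z))^2\}$ for every schedule $s$.
\end{itemize}

For the upper bound we need to know that a small timing error has a quadratic cost. Given a schedule $s$, let $s^d$ be obtained by adding $d$ to each of its positive entries.

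\begin{lem}\label{lem:shift}
Suppose that each $\psi_b$ is $C^2$ in $p$, with first and second derivatives bounded by $C(1+|x|^\gamma)$. If $s$ maximizes $F_{bb'}(z,\cdot)$ over all schedules, then
$F_{bb'}(z,s^d)\geq F_{bb'}(z,s)-C(1+|x|^\gamma)d^2$ for $d\geq0$.
\end{lem}

\begin{proof}
We may assume that $s\neq0$. Let $s_*$ be its least positive entry. For $r\geq0$ and $r'\in\R$, let $\Phi(r,r')$ be the integrand of $F_{bb'}$ when the units with $s_i=0$ are in their state at time $r$, and the others are in their state at time $r'$. For $d>-s_*$,
\begin{equation*}
g(d):=F_{bb'}(z,s^d)=\int_{-d}^\infty\Phi(r'+d,r')\,dr',\qquad g'(d)=\Phi(0,-d)+\int_0^{\bar\delta}\partial_1\Phi(r,r-d)\,dr .
\end{equation*}
The term $\Phi(0,-d)$ is constant in this range. The derivative $\partial_1\Phi(r,r')$ is a sum of terms $\partial_{p_i}\psi\cdot R_i'(r)$. As a function of $r'$ it is bounded, and it is Lipschitz between the at most $n$ points $s_i$, with constants $C(1+|x|^\gamma)$. Hence $g'$ is Lipschitz with such a constant. Since $g$ is maximal at zero, $g'(0)=0$.
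\end{proof}

\begin{thm}\label{thm:memory}
Let Assumption A hold.
\begin{itemize}
\item[(i)] If the $\psi_b$ are as in Lemma~\ref{lem:shift}, there is $C<\infty$ such that, for every $M\geq1$,
\begin{equation*}
\limsup_{\eps\to0}\frac{V^\eps-V^\eps_M}{\eps}\leq\frac C{M^2}.
\end{equation*}
\item[(ii)] If Assumption B holds, there is $c>0$ such that, for every $M\geq1$,
\begin{equation*}
\liminf_{\eps\to0}\frac{V^\eps-V^\eps_M}{\eps}\geq\frac c{M^2}.
\end{equation*}
\end{itemize}
\end{thm}

\begin{proof}[Proof of (i)]
Bounded values of $M$ are covered by Theorem~\ref{thm:scheme}. It therefore suffices to treat $M=1+4^nk$ with an integer $k\geq3$. Put $\nu:=n\bar\delta/(k-2)$ and fix $\eta>0$.

\smallskip\noindent\emph{Step 1: A table of schedules.}
For each pair $b\neq b'$, consider the open set where all intermediate modes satisfy $\Psi_\beta<\Psi_{b'}$. Cover it by a sequence of small balls, centred in the set, whose boundaries almost surely contain no $z_j$. Let $s(z)=s_{bb'}(z)$ be an optimal schedule, of duration at most $n\bar\delta$, at the centre of the first ball that contains $z$. Outside the balls let $s(z):=0$. Almost surely this map is constant near each relevant $z_j$. If the balls are small enough, continuity and Lemma~\ref{lem:shift} give
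\begin{equation}\label{eq:table}
F_j(s(z_j)^d)\geq\kappa_j-\eta-CG\nu^2\qquad\text{for }0\leq d\leq\nu .
\end{equation}

\smallskip\noindent\emph{Step 2: The controller.}
Let $\Omega^\eps$ be the event that every process $S_{b\beta}(Z_t)$ varies by less than $\eps^2$ within each grid step. Take $\Delta\leq\min(\eps^2,\eps\nu)$ so small that $\Prob(\Omega^\eps)\geq1-\eps^4$.

The controller is \emph{idle} in mode $b$ until a grid time $t$ at which $S_{bb'}(Z_t)<\eps^2$ for some $b'\neq b$. It then picks such a $b'$ farthest from $b$, and begins a manoeuvre by switching the units with $s_i(Z_t)=0$. Let $\bar t$ be the first multiple of $\eps\nu$ with $\bar t\geq t$. The controller stores $b$, $b'$ and the residue of $\bar t/(\eps\nu)$ modulo $k$. At a later grid time $t'$ it switches each remaining $i\in I(b,b')$ for which $t'\geq\bar t+\eps s_i(Z_{t'})$. At time $T$ it switches all that remain. On reaching $b'$ it becomes idle.

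During a manoeuvre, $\bar t$ lies in $[t'-\eps n\bar\delta-\Delta,\,t'+\eps\nu)$. This interval has length at most $k\eps\nu$, so $t'$ and the residue determine $\bar t$. Hence $M$ states suffice.

\smallskip\noindent\emph{Step 3: Its reward.}
Let $u^\circ$ be the control that carries out each manoeuvre instantly, at its beginning. Its slacks are below $\eps^2$, so Lemma~\ref{lem:count} gives $N(u^\circ)\leq2L$ for small $\eps$. Let $Y^\eps$ be the reward of the controller minus the delay-free reward of $u^\circ$. Then $|Y^\eps|\leq C\eps LG$, and the controller has expected reward $V^0+\E[Y^\eps-\mcR(u^\circ)]$.

On $\Omega^\eps$, the point $Z_t$ lies in the continuation region of the mode of $u^\circ$, except possibly during a manoeuvre and the following grid step. By Lemma~\ref{lem:K}, $\mcR(u^\circ)\leq C\eps LG$ on $\Omega^\eps$. Off $\Omega^\eps$ we have $\mcR(u^\circ)\leq CLG$, which contributes $O(\eps^2)$ in mean.

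For almost every path, and small $\eps$ such that $\Omega^\eps$ occurs, induction on $j$ shows that the manoeuvres match the interventions of $u^*$. Indeed, after manoeuvre $j-1$ the slacks from $b=\beta_{j-1}$ are bounded below until shortly before $\tau_j$. One of them is less than $\eps^2$ at the last grid time not exceeding $\tau_j$. So manoeuvre $j$ begins at a time $\alpha_j\leq\tau_j$ with $\alpha_j\to\tau_j$. It leads to $b'=\beta_j$, because near $z_j$ we have $S_{b\beta}=S_{bb'}$ for $\beta\in[b,b']\setminus\{b\}$, while the slacks to modes outside $[b,b']$ are bounded below.

Consequently $\mcR(u^\circ)\leq\eps^2N^*$ and $Y^\eps=\eps\sum_jF_j(s(z_j)^{d_j})+o(\eps)$, with $d_j\in[0,\nu]$. By Fatou's lemma and \eqref{eq:table},
\begin{equation*}
\liminf_{\eps\to0}(V_M^\eps-V^0)/\eps\geq H-\eta\,\E L-C\nu^2 .
\end{equation*}
Let $\eta\to0$ and use Theorem~\ref{thm:value}.
\end{proof}

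\begin{proof}[Proof of (ii)]
We show that a good controller must reproduce a hitting time of $X$ with high precision, after a lag during which $X$ has blurred the information.

\smallskip\noindent\emph{Step 1: Brownian estimates.}
Choose a small ball $O'$ with closure in $O$, and a deterministic time $t_*$, such that the following event $\Omega_*$ has probability $q>0$: the control $u^*$ is in mode $b$ at $t_*$; its next intervention, at a time $\tau>t_*$, leads to $b'$; and $Z\in O'$ on $[t_*,\tau]$. For $e\geq0$ put
\begin{equation*}
\rho_e:=\inf\{t\geq t_*:Z_t\notin O\text{ or }\varphi(Z_t)\leq\sqrt e\},\qquad E_e:=\{Z_{\rho_e}\in O',\ \varphi(Z_{\rho_e})=\sqrt e\}.
\end{equation*}
By (B1), $\tau=\rho_0$ on $\Omega_*$, $\Omega_*\subset E_0$, and $\Prob(\Omega_*\setminus E_e)\to0$ as $e\to0$.

Let $Z$ start from $z=(t,x)\in O'$. By It\^o's formula, $r\mapsto e^{-1/2}(\varphi(Z_{t+er})-\varphi(z))$ converges in law to a Brownian motion as $e\to0$, uniformly in $z$. Its variance parameter $|\sigma^\top\nabla_x\varphi|^2(z)$ is bounded away from zero and infinity. We apply this at $\rho_e$ and at $\rho_0$, using the first-passage law and the arcsine law. We get a constant $B$ such that, for all small $e$,
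\begin{gather}
\Prob(\Omega_*,\ \tau-\rho_e>Be)\leq q/10,\label{eq:early}\\
\Prob\big(\Omega_*,\ \mathrm{Leb}\{t\in[\tau,\tau+Be]:Z_t\in O,\ \varphi(Z_t)<0\}\leq e\big)\leq q/10.\label{eq:late}
\end{gather}
The first-passage law has a bounded density. So for each fixed $y>0$ we also have, uniformly on $E_e$ as $e\to0$,
\begin{equation}\label{eq:spread}
\sup_t\Prob(|\rho_0-t|\leq ye\mid\mcF_{\rho_e})\leq Cy+o(1).
\end{equation}

\smallskip\noindent\emph{Step 2: A good controller is punctual.}
Fix a small $\eta>0$. No constant below depends on $\eta$. Suppose that, along a sequence $\eps\to0$, there are $M$-state controllers $u^\eps$ with
\begin{equation}\label{eq:good}
\E\Lambda^\eps(u^\eps)\leq q\eta/10 .
\end{equation}
Since $\Lambda^\eps+\chi^\eps\geq0$ and $\E\chi^\eps\to0$, Markov's inequality gives $\Prob(\Lambda^\eps(u^\eps)>\eta)\leq q/10+o(1)$. We discard this event. After discarding a further event of probability $o(1)$, the plan $u^\eps$ consists of clusters and each summand in \eqref{eq:deficit} is at most $2\eta$. On $\Omega_*$, let $\alpha$ and $\alpha'$ be the first and last times of the cluster at $\tau$. Put $e:=2\eta\eps/c_0$. By (B2) and (B1),
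\begin{equation*}
|\alpha'-\alpha-\eps\ell(Z_\tau)|\leq C\eps\sqrt\eta,\qquad\varphi(Z_\alpha)\leq\sqrt e,\qquad K^b_\alpha-K^b_{\alpha\wedge\tau}\leq c_0e .
\end{equation*}
The second bound gives $\alpha\geq\rho_e$. By Lemma~\ref{lem:K}, $dK^b\geq c_0\,dt$ while $\varphi(Z_t)<0$. Hence, outside the events in \eqref{eq:early} and \eqref{eq:late}, $|\alpha-\tau|\leq Be\leq C\eta\eps$.

Let $\ell_0:=\inf_{O'}\ell$ and $e':=\eps\ell_0/(4B)$, and put
\begin{equation*}
\rho:=\rho_{e'},\qquad T_1:=\rho+\eps\ell_0/4,\qquad T_2:=\rho+\eps\ell_0/2 .
\end{equation*}
By \eqref{eq:early}, $\tau\leq T_1$ on $\Omega_*$, outside an event of probability $q/10$. Let $\mathcal B$ be the ball of radius $r_0\sqrt\eps$ around $X_\rho$. For a large constant $r_0$, the probability that $E_{e'}$ occurs and $X$ leaves $\mathcal B$ during $[\rho,T_2]$ is at most $q/10$. Finally, $\ell(Z_\rho)\to\ell(Z_\tau)$ on $\Omega_*$. Altogether, with probability at least $q/2-o(1)$,
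\begin{equation}\label{eq:punctual}
E_{e'}\text{ occurs},\quad\rho_0\leq T_1,\quad X\in\mathcal B\text{ on }[\rho,T_2],\quad|\alpha'-\rho_0-\eps\ell(Z_\rho)|\leq C\eps\sqrt\eta .
\end{equation}
For small $\eta$ this implies $\alpha'>T_2\geq\tau$. So $\alpha'$ is the first time after $T_2$ at which the mode is $b'$.

\smallskip\noindent\emph{Step 3: Counting.}
The pair of mode and memory has $2^nM$ possible values $k$. Let $\alpha^k$ be the first time after $T_2$ at which the controller would be in mode $b'$, had this pair been $k$ at time $T_2$. It is a function of $T_2$ and $(X_t)_{t\geq T_2}$. Let $A_k$ be the event \eqref{eq:punctual} with $\alpha^k$ in place of $\alpha'$. By Step 2, $\sum_k\Prob(A_k)\geq q/2-o(1)$.

A uniformly elliptic diffusion, with bounded and uniformly continuous coefficients that are Lipschitz in $x$, has transition densities bounded by $Ct^{-m/2}$ over a time $t\leq T$ \cite[Chapter~6, Sections~4--5]{F}. By (B1), our coefficients agree with those of such a diffusion near the closure of $O'$. Consider, on $E_{e'}$, the conditional law of $X_{T_2}$ given $\mcF_{T_1}$, restricted to paths that stay in $\mathcal B$. It has a density of at most $C\eps^{-m/2}$, so it is at most $C$ times the uniform law on $\mathcal B$.

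Let $\nu_k$ be the law of $\alpha^k$ when $X$ is started at time $T_2$ from this uniform law. Note that $\nu_k$ is $\mcF_\rho$-measurable, and that $\rho_0$ is $\mcF_{T_1}$-measurable on $\{\rho_0\leq T_1\}$. The Markov property at $T_2$ and $T_1$, followed by \eqref{eq:spread}, gives
\begin{equation*}
\Prob(A_k)\leq C\,\E\Big[\ett_{E_{e'}}\int\Prob\big(|t-\rho_0-\eps\ell(Z_\rho)|\leq C\eps\sqrt\eta\,\big|\,\mcF_\rho\big)\,\nu_k(dt)\Big]\leq C\sqrt\eta+o(1).
\end{equation*}
Thus $q/2\leq C2^nM\sqrt\eta$. This is false if $\eta$ is a small enough constant times $M^{-2}$. For that $\eta$, no sequence satisfies \eqref{eq:good}. The claim follows from \eqref{eq:loss} and Theorem~\ref{thm:value}.
\end{proof}

\section{A tracking example}\label{sec:example}

Let $m=1$ and take the revenue of \cite[Section~5]{P},
\begin{equation}\label{eq:track}
\psi_b(t,x,p)=-f\Big(x-\sum_ip_i\Big)^2-\sum_ic^f_ip_i,\qquad f>0 .
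\end{equation}
As in that paper, let $R_i$ vanish on $[0,\delta_i']$ and increase linearly on $[\delta_i',\delta_i]$. In this model only interventions that both start and stop units cause a first-order loss.

\begin{prop}\label{prop:hand}
Suppose that $\Psi_\beta(z)<\Psi_{b'}(z)$ for all intermediate $\beta\in[b,b']$. If the move from $b$ to $b'$ only starts units, or only stops units, then $\kappa_{bb'}(z)=\kappa^0_{bb'}(z)$. If it replaces Unit $i$ by Unit $k$, then
\begin{equation*}
\kappa_{bb'}(z)-\kappa^0_{bb'}(z)=2f\bar p_i\int_0^\infty(w-R_k(r))^+dr,\qquad w:=x-\sum_{l\neq i}b_l\bar p_l-\frac{\bar p_i}2-\frac{c_i^f}{2f}.
\end{equation*}
If moreover $w>0$, the best schedule stops Unit $i$ a time $\ell=\delta_k'+(\delta_k-\delta_k')w/\bar p_k$ after starting Unit $k$. The gap then equals $f\bar p_iw(\delta_k'+\ell)$, and (B2) holds near $z$.
\end{prop}

\begin{proof}
If units are only stopped, the integrand of $F_{bb'}$ is non-positive, and it vanishes for $s=0$. If two or more units are started and none is stopped, write $y_i=\bar p_i-p_i$ for their shortfalls. The integrand has the form $-\sum_ig_i(y_i)-2f\sum_{i<l}y_iy_l$, where $g_i(0)=0$ and, by hypothesis, $g_i(\bar p_i)>0$. The integral of $g_i(y_i)$ is $s_ig_i(\bar p_i)$ plus a constant. Each $y_i(r)\geq0$ is non-decreasing in $s_i$. So $s=0$ is optimal.

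For a replacement, having Unit $i$ on while Unit $k$ produces $p_k$ adds $2f\bar p_i(w-p_k)$ to the revenue. The hypothesis thus gives $w<\bar p_k$. Postponing the stop by $s$ changes $F_{bb'}$ by $2f\bar p_i\int_0^s(w-R_k(r))dr$. Postponing the start instead decreases $F_{bb'}$. The formulas follow. If $w>0$, this integral is concave in $s$, with a strictly negative second derivative near $\ell$. Together with $\kappa_{bb'}>\kappa^0_{bb'}$ this gives (B2).
\end{proof}

It remains to verify Assumption A and (B1). The functions $\Psi_b(x)+fx^2$ are affine. We assume that their maximum is attained by a single mode, except at finitely many points $\bar x_1<\bar x_2<\cdots$, where it is attained by exactly two. Let $e_0,e_1,\ldots$ be the maximizing modes from left to right. The bands of cube-root width below are classical for two modes; see Dixit~\cite{D}.

\begin{prop}\label{prop:verify}
Let $a$ and $\sigma>0$ be independent of time, let $x_0\notin\{\bar x_k\}$, and multiply the switching costs by $\lambda$. For every small $\lambda>0$ there are terminal rewards $h_b$, of size $O(\lambda)$, and thresholds $x_k^-<\bar x_k<x_k^+$, within $O(\lambda^{1/3})$ of $\bar x_k$, such that the following hold. At time zero $u^*$ adopts the mode that maximizes $\Psi_b(x_0)$. Afterwards it moves from $e_{k-1}$ to $e_k$ at $x_k^+$, and back at $x_k^-$. Assumption A holds, each threshold is used with positive probability, and (B1) holds near each threshold.
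\end{prop}

\begin{proof}
\emph{The bands.} Let $\mcL$ be the generator of $X$. Fix $k$ and write $e=e_{k-1}$ and $e'=e_k$. Then $\Psi_{e'}-\Psi_e=d\,(x-\bar x_k)$ for some $d>0$. We solve
\begin{equation*}
\mcL y=\Psi_e-\Psi_{e'}\text{ on }[x_k^-,x_k^+],\qquad y'(x_k^\pm)=0,\qquad y(x_k^-)=-c_{e'e},\qquad y(x_k^+)=c_{ee'} .
\end{equation*}
With $g:=\exp\int2a/\sigma^2$, the equation reads $(gy')'=-2d\,(x-\bar x_k)g/\sigma^2$. For $x_k^-$ slightly below $\bar x_k$, the conditions on $y'$ determine $x_k^+$ continuously, with $x_k^+-\bar x_k\sim\bar x_k-x_k^-$. Inside the band $y'>0$, and the total increase of $y$ is of exact order $(\bar x_k-x_k^-)^3$. The intermediate value theorem gives a solution on a band of width $O(\lambda^{1/3})$. It satisfies $y'=O(\lambda^{2/3})$, $\mcL y=O(\lambda^{1/3})$ and $y''(x_k^\pm)\neq0$. For small $\lambda$ the bands are disjoint and avoid $x_0$.

\emph{The terminal rewards.} On $[-c_{e'e},c_{ee'}]$ put $\Theta_b(y):=\max(-c_{be},\,y-c_{be'})$. The kink is at $c_{be'}-c_{be}$. This is an endpoint if $b$ agrees with $e$ or with $e'$ on $I(e,e')$. Otherwise it is at distance at least $2c_*$ from both endpoints. At the points whose distance from both endpoints is at least $c_*$, replace every $\Theta_b$ by its convolution with one smooth even kernel, scaled to have support in $(-c_*/2,c_*/2)$. The resulting functions are smooth and unchanged near the endpoints. They satisfy
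\begin{equation*}
\Theta_e=0,\quad\Theta_{e'}(y)=y,\quad0\leq\Theta_b'\leq1,\quad\Theta_b''=O(1/\lambda),\quad\Theta_b\geq\Theta_\beta-c_{b\beta}.
\end{equation*}
The last inequality follows from the triangle inequality for the costs and is preserved by averaging. For $\beta\neq b$ it is strict if $b=e$ and $y<c_{ee'}$, and also if $b=e'$ and $y>-c_{e'e}$.

Let $W_0:=0$ and $W_k:=W_{k-1}+c_{e_{k-1}e_k}$. Define $h_b:=W_{k-1}+\Theta_b(y(x))$ on band $k$. Off the bands, where $e_k$ is the maximizing mode, define $h_b:=W_k-c_{be_k}$. These functions are $C^1$ and piecewise $C^2$, and $h_b\geq h_\beta-c_{b\beta}$. On the bands,
\begin{equation*}
\mcL h_b=\Theta_b'\,\mcL y+\tfrac12\sigma^2\Theta_b''\,(y')^2=O(\lambda^{1/3}).
\end{equation*}
So for small $\lambda$ the maximum $\bar\Psi:=\max_b(\mcL h_b+\Psi_b)$ is attained exactly by $e_{k-1}$ and $e_k$ inside band $k$. Off the bands it is attained only by the mode that maximizes $\Psi_b$.

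\emph{Verification.} Let $U(t,x):=\E^{t,x}\int_t^T\bar\Psi(X_r)dr$. By It\^o's formula, the delay-free reward of a control started from $(t,x,b)$ is
\begin{equation*}
h_b(x)+U(t,x)-\E\Big[\int_t^T(\bar\Psi-\mcL h_{\xi_r}-\Psi_{\xi_r})(X_r)\,dr+\sum_l(h_{b_{l-1}}-h_{b_l}+c_{b_{l-1}b_l})(X_{\theta_l})\Big].
\end{equation*}
Both terms in the bracket are non-negative, and both vanish for the threshold rule in the statement. Any optimal control must therefore make them vanish too. It must adopt the maximizing mode at time zero. By the strict inequalities above, it cannot leave $e_k$ before a threshold of $e_k$ is reached. At a threshold it must make the stated move at once, since $X$ immediately spends positive time beyond it. Almost surely $X_T$ is not a threshold. This proves (A1). Each threshold is used with positive probability because $\sigma>0$.

The same formula gives $v_b\leq h_b+U$. Equality holds for $b=e_k$ between the thresholds of $e_k$, and hence for every $b$ at those points of this interval where $h_b=h_{e_k}-c_{be_k}$. Near $x_k^+$, every intermediate $\beta\in[e,e']$ has $h_\beta=h_{e'}-c_{\beta e'}$, so $S_{\beta e'}=0$. Also $\Psi_\beta<\Psi_{e'}$ there for small $\lambda$. The same argument applies near $x_k^-$ and near $x_0$, which proves (A2).

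Finally, near $x_k^+$ the slack $S_{ee'}$ equals $c_{ee'}-y(x)$ for $x<x_k^+$ and vanishes otherwise. Since $y''(x_k^+)<0$ and $\Psi_{e'}(x_k^+)>\Psi_e(x_k^+)$, (B1) holds with $\varphi=x_k^+-x$. The threshold $x_k^-$ is treated in the same way.
\end{proof}

\begin{cor}
In the setting of Proposition~\ref{prop:verify}, let $n\geq2$ and $c^f=0$, and let the $2^n$ total capacities $\sum_ib_i\bar p_i$ be distinct. For every small $\lambda$, Assumptions A and B hold. Hence $H>H^0$, and both bounds of Theorem~\ref{thm:memory} apply.
\end{cor}

\begin{proof}
The modes $e_k$ are all the modes, ordered by total capacity. Number the units so that $\bar p_1<\bar p_2<\cdots$. The move from $e_1$ to $e_2$ replaces Unit 1 by Unit 2 near $\bar x_2=(\bar p_1+\bar p_2)/2$. There $w=\bar p_2/2+O(\lambda^{1/3})>0$. Apply Propositions~\ref{prop:hand} and~\ref{prop:verify}.
\end{proof}

As an illustration, take Units 3 and 5 of \cite[Table~1]{P} and $f=0.1$. Their data $(\bar p,c^f,\delta',\delta)$ are $(100,4,2,5)$ and $(50,5,1,3)$. The points $\bar x_k$ are $50$, $90$ and $150$, and the units replace each other near $90$. In the limit $\lambda\to0$, Unit 5 should be kept on for a time $3.2\,\eps$ after Unit 3 is started. In the other direction the overlap should be $1.8\,\eps$. The scheme leaves an overlap of $o(\eps)$, and to first order it loses $1040\,\eps$ and $560\,\eps$ per replacement, respectively. These figures concern the stationary problem of Proposition~\ref{prop:verify}. They are not error estimates for the experiment in~\cite{P}, which has a time-dependent forecast, large switching costs and $\eps=1$.

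\end{document}
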